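# When Listening Destabilizes Competing Networks: Sharp Thresholds for Diffusion with Opponent Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ATC-ITC algorithm of Zhao, Cai, and Sayed, a team tracks its opponent in two ways: it simulates the opponent's gradient steps, and it listens to the opponent over cross-team links. We ask whether these mechanisms can destabilize each other. With two teams they cannot: in every strongly monotone game, one step-size range works for all cross-team weights, even vanishing or time-varying ones. With $T\ge3$ teams they can, even when every agent knows the game exactly. For generic listening rates, stability at all link strengths is equivalent to the feasibility of a semidefinite program that depends only on ratios of the rates. For three teams, the criterion is that three explicit angles sum to at most $\pi$. For $T$ teams, stability holds whenever the rates at which any one team is heard differ by a factor of at most $\big((\sqrt T+1)/(\sqrt T-1)\big)^2$. This constant is optimal for every odd prime power $T$.

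**Index Terms.** Competing networks, diffusion learning, Nash equilibrium, diffusion-driven instability.

## I. Introduction

Diffusion strategies allow networks of agents to cooperate internally while competing with one another [1], [2]. Consider $T\ge2$ teams with disjoint agent sets $\mathcal N^{(t)}$. Team $t$ controls block $t$ of the vector $z=\mathrm{col}\{z^{(1)},\dots,z^{(T)}\}$ and seeks to solve

$$\min_{z^{(t)}\in\mathbb R^{M_t}}\ J^{(t)}(z)\triangleq\sum_{k\in\mathcal N^{(t)}}p_kJ_k(z).\tag{1}$$

Agent $k$ observes only stochastic gradients, and it may have no neighbor outside its team.

For $T=2$, the work [1] introduced the adapt-then-combine and infer-then-combine (ATC-ITC) algorithm. Its distinctive feature is the inference step. Each agent takes a gradient step on the opponent's behalf and then mixes this prediction with whatever it hears from the opponent.

The analysis in [1] fixes the cross-team weights and takes the step size $\mu$ small, so that listening is much faster than learning. At the other extreme, teams with correct models of the game need not listen at all, since each can compute the equilibrium alone. Both extremes are stable, which suggests a question: **can an intermediate amount of listening to truthful opponents destroy convergence?** The answer turns out to depend on the number of teams and on how evenly each team is heard.

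### A. Related works

Competing diffusion was proposed in [2], and its error moments were studied in [3]. The work [4] treats $T\ge2$ teams with a link between every pair. To our knowledge, the guarantees in [1]–[4] concern a fixed network and are not uniform as the cross-team links weaken. Predicting an opponent's updates also appears, as a heuristic, in [5].

The closest follow-up to [1] is [6]. It computes the bias caused by inference in a particular two-team quadratic game, and it identifies the ratio of step size to link strength as the governing parameter. It also proves topology-independent stability for that game, using its diagonal dominance. We study stability for all strongly monotone games and any number of teams.

The failure we find is a diffusion-driven instability in the sense of Turing. Ordinary diffusion cannot destabilize a contracting system [7]. Here, however, each block of $z$ diffuses over its own graph, as in multiplex networks [8]. Common Lyapunov functions were used to exclude Turing instabilities in [9], and Lyapunov functions of Laplacian form are classical in synchronization [10]. Our sufficient condition uses the latter idea. Our converse builds a worst-case instance from a dual solution, as is done in performance estimation [11].

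### B. Contributions

1. We prove a mean-square-error bound whose constants and step-size range do not depend on the strength of the cross-team links (Theorem 1). For two teams it applies to all weights (Corollary 1).
2. We prove a converse, which gives an exact criterion for generic listening rates (Theorem 2 and Corollary 2). The counterexamples are pairwise zero-sum games, and they work for every within-team topology.
3. We solve the criterion for three teams (Theorem 3) and find how much unevenness $T$ teams can tolerate (Theorem 4).

**Notation.**

| Symbol | Meaning |
|---|---|
| $r,s,t$ and $k,\ell$ | Team indices and agent indices |
| $\mathbf 1,\ \mathbf 1_r,\ \mathbf 1_S$ | All-ones vector, $r$th basis vector, indicator of a set $S$ |
| $\epsilon_{st}$ | Rate at which team $s$ listens to team $t$ |
| $\Gamma=[\gamma_{st}],\ h_t$ | Listening profile and link strengths |

## II. Network Model and Algorithm

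### A. Network Model

Team $s$ has a combination matrix $A^{(s)}=[a_{\ell k}]$. An agent $k$ assigns a weight $c_{\ell k}\ge0$ to each agent $\ell$ of another team, and we set $c_{\ell k}=0$ for teammates. The weights are *admissible* if $d_k^{(t)}\triangleq\sum_{\ell\in\mathcal N^{(t)}}c_{\ell k}\le1$ for all $k$ and $t$. The listening rates are

$$\epsilon_{st}\triangleq\sum_{k\in\mathcal N^{(s)}}p_kd_k^{(t)}.\tag{2}$$

**Definition 1 (Listening profile).** A profile is a $T\times T$ matrix $\Gamma$ with zero diagonal and positive off-diagonal entries. The weights have profile $\Gamma$ if $\epsilon_{st}=h_t\gamma_{st}$ for some strengths $h_1,\dots,h_T\ge0$.

A profile thus fixes how a team's listeners compare with one another. It leaves free the overall strength with which the team is heard and the placement of the links.

### B. Algorithm Description

The gradient operator of the game is

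$$F(z)\triangleq\mathrm{col}\{\nabla_{z^{(t)}}J^{(t)}(z)\}_{t=1}^T.$$

Agent $k\in\mathcal N^{(s)}$ holds an estimate $z_{k,i}$ of the whole vector $z$ and a local model $F_k$ of $F$. Block $s$ of $F_k$ is $\nabla_{z^{(s)}}J_k$, and the other blocks predict the opponents' gradients. Given a stochastic approximation $\widehat F_k$, the agent computes

$$\phi_{k,i}=z_{k,i-1}-\mu\widehat F_k(z_{k,i-1})\qquad\text{(adapt and infer)}\tag{3a}$$

$$w_{k,i}=\sum_{\ell\in\mathcal N^{(s)}}a_{\ell k}\phi_{\ell,i}\qquad\text{(combine)}\tag{3b}$$

$$z_{k,i}^{(t)}=w_{k,i}^{(t)}+\sum_{\ell\in\mathcal N^{(t)}}c_{\ell k}\big(w_{\ell,i}^{(t)}-w_{k,i}^{(t)}\big),\quad t=1,\dots,T\qquad\text{(listen)}\tag{3c}$$

and plays $z_{k,i}^{(s)}$.

For $T=2$, this is ATC-ITC with the diagonal blocks of its inference matrix equal to $A^{(s)}\mathrm{diag}\{1-d_k^{(t)}\}$. This choice is used in the Cournot experiment of [1] and is called column scaling in [6]. We adopt it throughout. For $T>2$, recursion (3) applies the same rule to each opponent.

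## III. Convergence Analysis

### A. Assumptions

**Assumption 1 (Combination matrices).** Each $A^{(s)}$ is primitive and left-stochastic. Its Perron vector, normalized to sum to one, is $(p_k)_{k\in\mathcal N^{(s)}}$.

**Assumption 2 (Strong monotonicity).** There is $\nu>0$ such that $(F(z)-F(z'))^\top(z-z')\ge\nu\|z-z'\|^2$ for all $z,z'$.

**Assumption 3 (Local models).** Each $F_k$ is $L_f$-Lipschitz, and $\|\sum_{k\in\mathcal N^{(s)}}p_kF_k(z)-F(z)\|\le B$ for all $s$ and $z$.

The constant $B$ measures how badly a team models its opponents. In a two-team zero-sum game, the inference step of [1] gives $B=0$.

**Assumption 4 (Gradient noise).** Conditioned on the past, $\widehat F_k(z_{k,i-1})-F_k(z_{k,i-1})$ has zero mean and second moment at most $\sigma^2$.

Since $F$ is continuous and strongly monotone, it has a unique zero $z^\star$, which is the unique Nash equilibrium [12, Theorem 2.3.3]. We write $G\triangleq\max_k\|F_k(z^\star)\|$. No global bound on the gradient disagreement between teammates is needed.

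### B. Main Results

Let $\widetilde Z_i\triangleq\mathrm{col}\{z_{k,i}-z^\star\}_k$ and $h\triangleq\min_th_t$. The centroid of the played strategies, $z_{c,i}$, has blocks $z_{c,i}^{(t)}=\sum_{k\in\mathcal N^{(t)}}p_kz_{k,i}^{(t)}$.

**Definition 2 (Safe profile).** A profile $\Gamma$ is *safe* if, for every problem satisfying Assumptions 1–4, there are $\mu_0,\eta,C>0$ such that

$$\mathbb E\|\widetilde Z_i\|^2\le C(1-\eta\mu)^i\|\widetilde Z_0\|^2+C\mu\Big(\sigma^2+G^2+\frac{B^2}{\mu+h}\Big)\tag{4}$$

for all $i$, all $0<\mu\le\mu_0$, all initial states, and all admissible weights with profile $\Gamma$.

The last term in (4) reflects the purpose of listening, which is to suppress model error.

Define $L_t\in\mathbb R^{T\times T}$ by

$$(L_tu)_s\triangleq\gamma_{st}(u_s-u_t).$$

For a list $u=(u_1,\dots,u_T)$ of full strategy vectors, let $\mathcal L$ apply $L_t$ to every coordinate of block $t$. As motivation, suppose that $B=0$ and $h_t=\mu$ for all $t$. The team averages then approximately follow

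$$\dot u_s=-F(u_s)-(\mathcal Lu)_s.\tag{5}$$

The first term shrinks every distance $\|u_r-u_s\|$. We therefore look for a weighted sum of squared distances that the second term cannot increase.

**Definition 3 (Certificate).** A *certificate* for $\Gamma$ is a nonzero graph Laplacian $P$, so that $u^\top Pu=\sum_{r<s}\omega_{rs}(u_r-u_s)^2$ with $\omega_{rs}\ge0$, satisfying

$$PL_t+L_t^\top P\succeq0,\qquad t=1,\dots,T.\tag{6}$$

It is *connected* if the edges with $\omega_{rs}>0$ form a connected graph on the $T$ teams.

**Theorem 1 (Uniform mean-square stability).** Let Assumptions 1–4 hold, and let the weights be admissible with profile $\Gamma$. There are constants $\mu_0,\eta,C>0$ and $R\ge1$, depending only on $\nu$, $L_f$, $\Gamma$, and the $A^{(s)}$, such that (4) holds for $\mu\le\mu_0$ in each of the following cases:

(a) $\Gamma$ has a connected certificate. Such a profile is therefore safe.

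(b) No strength $h_t$ lies in the interval $(\mu/R,\,R\mu)$.

**Corollary 1 (Two teams).** For $T=2$, bound (4) holds with the same constants for all admissible weights. The weights may change at every iteration as a function of the past, with $h\ge0$ any fixed lower bound on the listening rates.

Both proofs are in Appendix A. In a two-team zero-sum game we thus obtain the rate $1-\eta\mu$ and an $O(\mu)$ error with no assumption on cross-team connectivity.

For more teams, part (b) confines any failure to the case where some link strength is comparable to the step size. The next result shows that failure does occur there.

**Theorem 2 (Converse).** Let $T\ge3$ and let Assumption 1 hold. Take any nonnegative weights $\bar c$ whose rates (2) equal $\gamma_{st}$, and run (3) with weights $\mu\bar c$ and exact models $F_k=F$.

(a) Suppose $\Gamma$ has no certificate. Then there are a game, a point $z^\circ\ne z^\star$, and a nonempty open set of initial states from which, for all small $\mu$, the noise-free iterates satisfy
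$$\limsup_{i\to\infty}\|z_{c,i}-z^\circ\|=O(\mu).$$

(b) Suppose (6) has no nonzero solution $P\succeq0$ with $P\mathbf 1=0$. Then there is a quadratic game in which, for all small $\mu$ and from every initial state, the mean-square error of the played strategies grows exponentially. Here the gradient noise is independent across agents and time, with covariance $\sigma_0^2I\ne0$.

Both games satisfy Assumptions 2 and 3, do not depend on $\mu$, and are sums of zero-sum games between pairs of teams.

The proof is in Appendix B. To combine the two theorems, call a set $S$ of teams with $2\le|S|<T$ *tied* if, for each $t\notin S$, the entry $\gamma_{st}$ is the same for all $s\in S$. Almost every profile has no tied set.

**Corollary 2 (Exact criterion).** A profile with no tied set is safe if and only if it has a certificate.

*Proof.* For $T=2$, a single edge is a connected certificate. For $T\ge3$, by Theorems 1 and 2 it suffices to show that every certificate $P$ is connected. Suppose not. Let $S$ be a component containing an edge, and let $t\notin S$. Since $P\mathbf 1_S=0$, the quadratic form in (6) vanishes at $\mathbf 1_S$. Semidefiniteness then gives $PL_t\mathbf 1_S=0$, so $L_t\mathbf 1_S$ is constant on $S$. Its entries there are the $\gamma_{st}$. Hence $S$ is tied, a contradiction. ∎

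**Theorem 3 (Three teams).** Let $T=3$. For each team $t$, with listeners $r$ and $s$, define

$$\theta_t\triangleq\arcsin\frac{|\gamma_{rt}-\gamma_{st}|}{\gamma_{rt}+\gamma_{st}}.$$

Then $\Gamma$ is safe if and only if

$$\theta_1+\theta_2+\theta_3\le\pi.\tag{7}$$

If (7) fails, the exponential divergence of Theorem 2(b) occurs.

For general $T$, define the *spread* of $\Gamma$ as $\max_t\max_{r,s\ne t}\gamma_{rt}/\gamma_{st}$, and let

$$\varrho_T\triangleq\Big(\frac{\sqrt T+1}{\sqrt T-1}\Big)^2.$$

**Theorem 4 (Sharp spread threshold).**

(a) Every profile with spread at most $\varrho_T$ is safe.

(b) Let $q\le T$ be an odd prime power. For every $\varrho>\varrho_q$, there are a profile of spread $\varrho$ and a quadratic game with the exponential divergence of Theorem 2(b).

Theorems 3 and 4 are proved in Appendix C. The largest spread that guarantees safety is therefore exactly $\varrho_T$ when $T$ is an odd prime power:

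| $T$ | 3 | 5 | 9 | 25 | 121 |
|---|---|---|---|---|---|
| $\varrho_T$ | $7+4\sqrt3\approx13.93$ | $\approx6.85$ | $4$ | $2.25$ | $1.44$ |

For general $T$ it is $1+(4+o(1))/\sqrt T$, because the largest prime not exceeding $T$ is $(1-o(1))T$.

**Remark.** Part (a) gives a design rule: all teams should listen to any given opponent at the same rate. Reciprocity, $\epsilon_{st}=\epsilon_{ts}$, is not enough, since the profiles in part (b) are symmetric when $q\equiv1\pmod4$.

## IV. Examples

Both examples are computed by hand. Lemma 6 in Appendix B transfers them to arbitrary within-team networks.

### A. Two Teams: The Inference Step Is Needed

Let $J^{(1)}=-J^{(2)}=\frac12x^2+8xy-\frac12y^2$, and use weights $\mu\bar c$ with $\epsilon_{12}=\epsilon_{21}=\mu$. By Corollary 1, ATC-ITC is stable for all small $\mu$.

Now remove the inference step, and write $\hat x,\hat y$ for the teams' estimates of each other. The averaged dynamics are

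$$\dot x=-x-8\hat y,\qquad\dot y=-y+8\hat x,\qquad\dot{\hat x}=x-\hat x,\qquad\dot{\hat y}=y-\hat y.$$

The characteristic equation $(\lambda+1)^4=-64$ has the roots $1\pm2\mathrm i$, so the recursion is unstable for all small $\mu$. It is suggested in [1] that inference may be switched off after the transient. This example shows that doing so can require $\mu$ to be small relative to the link strength.

### B. Three Teams: Reducing the Step Size Causes Divergence

With scalar strategies and indices modulo 3, let

$$J^{(t)}=\tfrac12x_t^2+6x_t(x_{t+1}-x_{t-1}),\qquad\gamma_{t+1,t}=40,\qquad\gamma_{t-1,t}=1.$$

This game is strongly monotone with $\nu=1$. Set $u_s^{(t)}=9,8,5$ when $s-t=0,1,2$, respectively. In these three cases the right side of (5) equals

$$-9+18=9,\qquad-8-24+40=8,\qquad-5+6+4=5.$$

Thus (5) has the eigenvalue $+1$.

Now fix weights $h\bar c$ with $h$ small. The algorithm is stable for $Rh\le\mu\le\mu_0$ and for $\mu\le h/R$ by Theorem 1(b), but it diverges at $\mu=h$. The set of stable step sizes is not an interval.

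## V. Conclusion

Inference and listening are always compatible for two teams. For more teams, their compatibility is generically decided by the linear matrix inequalities (6), whatever the within-team topologies. For $T\ge4$, we have not classified the measure-zero family of tied profiles that have only disconnected certificates. Inference matrices that are not column-scaled also remain to be studied.

## Appendix A: Proof of Theorem 1 and Corollary 1

An array $\zeta=(\zeta_k)$ has *centroids* $u_s=\sum_{k\in\mathcal N^{(s)}}p_k\zeta_k$ and *deviations* $e_k=\zeta_k-u_s$ for $k\in\mathcal N^{(s)}$. Define

$$\|e\|_s^2=\sum_{k\in\mathcal N^{(s)}}p_k\|e_k\|^2,\qquad\|e\|^2=\sum_s\|e\|_s^2,$$

$$[u]^2=\sum_{r<s}\|u_r-u_s\|^2,\qquad D(\zeta)^2=[u]^2+\|e\|^2.$$

Quadratic forms on scalar arrays extend to vector arrays by summing over coordinates. In case (a), let $P$ be the connected certificate. In case (b), let $P=TI-\mathbf 1\mathbf 1^\top$. The forms

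$$V(u)=u^\top Pu,\qquad V_t(u)=\sum_s(u_s-u_t)^2$$

are bounded above and below by positive multiples of $[u]^2$.

The positive constants $C$ and $\eta_j$ depend only on $\nu$, $L_f$, $\Gamma$, and the $A^{(s)}$. The value of $C$ may change from line to line.

Let $\mathcal A$ denote the linear map (3b). It preserves centroids, and $\|\mathcal Ae\|_s\le\|e\|_s$ by Jensen's inequality. By primitivity, the series $W_s(e)=\sum_{j\ge0}\|\mathcal A^je\|_s^2$ converges, and for some $\kappa>1$,

$$\|e\|_s^2\le W_s(e)\le\kappa\|e\|_s^2,\qquad W_s(\mathcal Ae)=W_s(e)-\|e\|_s^2.\tag{8}$$

### A. Key Lemmas

Both lemmas concern one coordinate of block $t$. Steps (3b) and (3c) map the scalar array $\phi$ to $w$ and then to $z$. Let $(u,e)$ and $(u',e')$ be the centroids and deviations of $\phi$ and $z$, respectively. Write $\tilde e=\mathcal Ae$ and $d_k=d_k^{(t)}$.

**Lemma 1.** There are a positive definite quadratic form $E_t$ on deviations and a constant $\eta_0>0$, both independent of the admissible weights, such that

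$$V_t(u')+E_t(e')\le V_t(u)+E_t(e)-\eta_0\Big(\|e\|^2+\sum_s\epsilon_{st}(u_s-u_t)^2\Big).$$

*Proof.* Subtract a constant from $\phi$ so that $u_t=0$. Step (3c) leaves team $t$ unchanged, so $u_t'=0$ and $e'=\tilde e$ on that team. Put

$$m=\max_{\ell\in\mathcal N^{(t)}}|w_\ell|,\qquad q_s=\sum_{k\in\mathcal N^{(s)}}p_kd_kw_k^2.$$

Then $m^2\le\|e\|_t^2/p_{\min}$, where $p_{\min}=\min_kp_k$.

Fix $s\ne t$. Convexity gives $z_k^2\le(1-d_k)w_k^2+d_km^2$. Averaging over team $s$ yields

$$(u_s')^2+\|e'\|_s^2\le u_s^2+\|e\|_s^2-q_s+m^2.\tag{9}$$

Next, $|z_k-w_k|\le d_k(|w_k|+m)$, so $\|e'-\tilde e\|_s^2\le2(q_s+m^2)$. Let $\kappa'=2\kappa(1+2\kappa)$. Young's inequality and (8) give

$$\begin{aligned}W_s(e')&\le\Big(1+\frac1{2\kappa}\Big)W_s(\tilde e)+(1+2\kappa)W_s(e'-\tilde e)\\&\le W_s(e)-\tfrac12\|e\|_s^2+\kappa'(q_s+m^2).\end{aligned}\tag{10}$$

Since $u_s=w_k-\tilde e_k$, we also have $\epsilon_{st}u_s^2\le2q_s+2\|e\|_s^2$.

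Add $\tau=1/(2\kappa')$ times (10) to (9). The quantity $u_s^2+\|e\|_s^2+\tau W_s(e)$ then increases by at most

$$-\tfrac12q_s-\tfrac\tau2\|e\|_s^2+\tfrac32m^2\le-\tfrac\tau8\big(\|e\|_s^2+\epsilon_{st}u_s^2\big)+\tfrac32m^2.$$

By (8), the quantity $(1+2T/p_{\min})W_t(e)$ decreases by at least $\|e\|_t^2+2Tm^2$. The lemma follows with $\eta_0=\tau/8$ and

$$E_t(e)=\sum_{s\ne t}\big(\|e\|_s^2+\tau W_s(e)\big)+(1+2T/p_{\min})W_t(e).\qquad∎$$

**Lemma 2.** For admissible weights with profile $\Gamma$,

$$\|u'-u+h_tL_tu\|\le Ch_t\|e\|,\qquad\|e'-\tilde e\|\le Ch_tD(\phi),\tag{11}$$

and

$$V(u')+E_t(e')\le V(u)+E_t(e)-\tfrac{\eta_0}2\|e\|^2-2h_tu^\top PL_tu+Ch_t^2D(\phi)^2.$$

*Proof.* For $k\in\mathcal N^{(s)}$ we have $d_k\le\epsilon_{st}/p_{\min}\le Ch_t$ and

$$z_k-w_k=-d_k(u_s-u_t)+\sum_{\ell\in\mathcal N^{(t)}}c_{\ell k}(\tilde e_\ell-\tilde e_k).$$

Taking centroids and deviations proves (11). Expanding the quadratic forms then gives

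$$V(u')+E_t(e')\le V(u)-2h_tu^\top PL_tu+E_t(\tilde e)+Ch_t\|e\|D(\phi)+Ch_t^2D(\phi)^2.$$

Lemma 1 with zero weights gives $E_t(\tilde e)\le E_t(e)-\eta_0\|e\|^2$. Applying Young's inequality to the cross term completes the proof. ∎

### B. Main Proof

We use $V_t$ for the blocks that are heard quickly and the common form $V$ for the others. Let $R\ge1$ be a constant to be chosen, and assume $R\mu\le1$. Until $R$ is fixed, all constants are independent of it. Put $\mathcal S=\{t:h_t\ge R\mu\}$ and define

$$\mathcal V(u)=\sum_{t\in\mathcal S}V_t(u^{(t)})+\sum_{t\notin\mathcal S}V(u^{(t)}),\qquad\mathcal Q(\zeta)=\mathcal V(u)+\sum_tE_t(e^{(t)}),$$

$$N(\zeta)^2=\|e\|^2+\sum_{t\in\mathcal S}h_t[u^{(t)}]^2.$$

Then $D^2/C\le\mathcal Q\le CD^2$. Also $N\le CD$, because $\epsilon_{st}\le1$ implies $h_t\le C$.

Let $Z=(z_{k,i-1})$, $\Phi=(\phi_{k,i})$, and $Z'=(z_{k,i})$. From now on, $u$, $e$, $D$, and $N$ without an argument refer to $Z$, and $\mathbb E_i$ denotes expectation given the past. Put

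$$y=\|z_{c,i-1}-z^\star\|,\qquad\Omega=y^2+D^2+G^2+\sigma^2.$$

Since $\|z_{k,i-1}-z_{c,i-1}\|\le CD$, the array $g=(F_k(z_{k,i-1}))$ satisfies $\|g\|^2\le C\Omega$. Hence $\mathbb E_i\|\Phi-Z\|^2\le C\mu^2\Omega$.

**Step 1: Combining and listening.** Apply Lemma 1 to the blocks in $\mathcal S$ and Lemma 2 to the rest. For $t\notin\mathcal S$, the term $-2h_tu^\top PL_tu$ in Lemma 2 is nonpositive in case (a), while in case (b) we have $h_t\le\mu/R$. Therefore

$$\mathcal Q(Z')\le\mathcal Q(\Phi)-2\eta_1N(\Phi)^2+C(\mu/R+R^2\mu^2)D(\Phi)^2.$$

Now use $2N(\Phi)^2\ge N^2-2N(\Phi-Z)^2$ and $D(\Phi)^2\le2D^2+2D(\Phi-Z)^2$. Writing $\mathcal Q(\cdot,\cdot)$ for the associated bilinear form, we obtain

$$\mathbb E_i\mathcal Q(Z')\le\mathcal Q(Z)-2\mu\mathcal Q(Z,g)-\eta_1N^2+\frac{C\mu}RD^2+CR^2\mu^2\Omega.\tag{12}$$

**Step 2: The gradient term.** Let $f_s=F(u_s)$. By Assumption 3, the centroids of $g$ are within $C\|e\|+B$ of the $f_s$. Thus

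$$\mathcal Q(Z,g)\ge\mathcal V(u,f)-C\|e\|\sqrt\Omega-CB[u].$$

Because $\omega_{rs}\ge0$, strong monotonicity gives

$$V(u,f)=\sum_{r<s}\omega_{rs}(u_r-u_s)^\top(f_r-f_s)\ge\nu V(u).$$

Block $t$ of $F$ equals $\sum_{k\in\mathcal N^{(t)}}p_kF_k^{(t)}$, so $F$ is Lipschitz and $[f]\le C[u]$. The forms $\mathcal V$ and $V$ differ only on the blocks in $\mathcal S$. Hence

$$\mathcal V(u,f)\ge\nu V(u)-C[u]\Big(\sum_{t\in\mathcal S}[u^{(t)}]^2\Big)^{1/2}\ge\eta_2[u]^2-\frac{C}{R\mu}N^2.$$

Substitute these bounds into (12) and use $\mu D^2\le\mu[u]^2+N^2$:

$$\begin{aligned}\mathbb E_i\mathcal Q(Z')\le{}&\mathcal Q(Z)-\Big(2\eta_2-\frac CR\Big)\mu[u]^2-\Big(\eta_1-\frac CR\Big)N^2\\&+C\mu\|e\|\sqrt\Omega+C\mu B[u]+CR^2\mu^2\Omega.\end{aligned}$$

Fix $R$ so that $C/R\le\min\{\eta_2,\eta_1/2\}$. We have $h\le h_t$ for every $t$, and $h_t<R\mu$ for $t\notin\mathcal S$. The two subtracted terms therefore total at least $2\eta_3\big(\|e\|^2+(\mu+h)[u]^2\big)$. By Young's inequality,

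$$\mathbb E_i\mathcal Q(Z')\le\mathcal Q(Z)-\eta_3\mu D^2+C\mu^2\Big(\Omega+\frac{B^2}{\mu+h}\Big).\tag{13}$$

**Step 3: The played centroid.** Steps (3b) and (3c) do not change a team's centroid in its own block. Hence

$$\|\mathbb E_iz_{c,i}-z_{c,i-1}+\mu F(z_{c,i-1})\|\le C\mu D.$$

Strong monotonicity and Young's inequality give

$$\mathbb E_i\|z_{c,i}-z^\star\|^2\le(1-\mu\nu)y^2+C_0\mu D^2+C\mu^2\Omega\tag{14}$$

for a constant $C_0$. Let $U_i=\|z_{c,i}-z^\star\|^2+\eta_3^{-1}(C_0+\nu)\mathcal Q((z_{k,i}))$. By (13) and (14),

$$\mathbb E_iU_i\le U_{i-1}-(\mu\nu-C\mu^2)(y^2+D^2)+C\mu^2\Big(\sigma^2+G^2+\frac{B^2}{\mu+h}\Big).$$

The quantities $U_{i-1}$, $y^2+D^2$, and $\|\widetilde Z_{i-1}\|^2$ are within constant factors of one another. Taking $\mu_0\le\min\{1/R,\nu/(2C)\}$ and iterating proves (4). ∎

For Corollary 1, take $\gamma_{12}=\gamma_{21}=1$. All weights have this profile, and $V(u)=(u_1-u_2)^2$ is a connected certificate. Since $V_1=V_2=V$, the form $\mathcal Q$ does not depend on the weights. The one-step inequality therefore holds with the same $U_i$ when the weights change. ∎

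## Appendix B: Proof of Theorem 2

We turn the infeasibility of (6) into a game for which (5) has a rest point where the teams disagree.

### A. Key Lemmas

Let $\mathcal K$ be the cone of graph Laplacians in case (a), and the cone $\{P\succeq0:P\mathbf 1=0\}$ in case (b).

**Lemma 3.** If no nonzero $P\in\mathcal K$ satisfies (6), there are $X_1,\dots,X_T\succ0$ such that

$$\Psi\triangleq-\frac1{2T}\sum_t(L_tX_t+X_tL_t^\top)$$

satisfies $\mathrm{tr}(P\Psi)>0$ for every nonzero $P\in\mathcal K$.

*Proof.* Consider the bilinear function $\sum_t\mathrm{tr}(PL_tX_t)$ on the compact convex sets $\{P\in\mathcal K:\mathrm{tr}P=1\}$ and $\{X_t\succeq0:\sum_t\mathrm{tr}X_t=1\}$. For each $P$, its minimum over $X$ is negative. By compactness and the minimax theorem, a single $X$ makes it negative for all $P$. Adding a small multiple of $I$ to each $X_t$ preserves this. ∎

**Lemma 4.** Let $T\ge3$, and let $Y_1,\dots,Y_T$ be square matrices whose sum is skew-symmetric. There are matrices $N_{ts}=-N_{st}^\top$ with $\sum_{s\ne t}N_{ts}=Y_t$ for every $t$.

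*Proof.* Set

$$N_{12}=\tfrac12\Big(Y_1+Y_2+\sum_{t\ge3}Y_t^\top\Big),\qquad N_{23}=Y_2+N_{12}^\top,\qquad N_{31}=Y_3+N_{23}^\top,$$

and $N_{t1}=Y_t$ for $t\ge4$. Define the reversed pairs by $N_{st}=-N_{ts}^\top$, and set all other pairs to zero. The equations for $t\ge2$ hold by construction. The hypothesis makes $N_{12}$ skew-symmetric, so the sum for $t=1$ is $2N_{12}-Y_2-\sum_{t\ge3}Y_t^\top=Y_1$. ∎

**Lemma 5.** Let $\Psi$ be symmetric with $q_{rs}\triangleq(\mathbf 1_r-\mathbf 1_s)^\top\Psi(\mathbf 1_r-\mathbf 1_s)>2\delta>0$ for all $r\ne s$. For every large $m$ there is a strongly convex $\varphi:\mathbb R^T\to\mathbb R$ with Lipschitz gradient such that, for each $r$, $\nabla\varphi(\mathbf 1_r)=\Psi\mathbf 1_r$ and $\nabla^2\varphi=(m+\delta)I$ near $\mathbf 1_r$.

*Proof.* Let $\Psi'=\Psi-\delta I$ and $b_r=\Psi'_{rr}/2$. With $\Delta$ the probability simplex, define

$$\varphi(\xi)=\frac\delta2\|\xi\|^2+\min_{x\in\Delta}\Big\{b^\top x+\frac m2\big\|\xi-(I-\Psi'/m)x\big\|^2\Big\}.$$

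The minimum is the Moreau envelope of a closed proper convex function, so it is convex with Lipschitz gradient.

At $\xi=x=\mathbf 1_r$, the derivative of the expression in braces with respect to $x$ in the direction $\mathbf 1_s-\mathbf 1_r$ is $\frac12q_{rs}-\delta+O(1/m)$. For large $m$ this is positive for all $s\ne r$. Hence $x=\mathbf 1_r$ is the minimizer for every $\xi$ near $\mathbf 1_r$. The stated gradient and Hessian follow. ∎

**Lemma 6.** Suppose the agents of team $s$ use an affine model with Jacobian $H_s$, and the weights are $\mu\bar c$ as in Theorem 2. Suppose also that $-(\mathrm{diag}\{H_s\}+\mathcal L)$ has an eigenvalue with positive real part. Then, for all small $\mu$, the linear part $\mathcal M$ of (3) has spectral radius greater than one. If moreover $F_k=F$ for all $k$, with $F$ strongly monotone, the divergence in Theorem 2(b) occurs.

*Proof.* Write $\mathcal M(\mu)=(I-\mu\mathcal D)\mathcal A(I-\mu\mathcal H)$, where the three factors represent (3c), (3b), and (3a). The eigenvalue $1$ of $\mathcal M(0)=\mathcal A$ is semisimple. Its eigenprojection $\Pi$ replaces each state by the team centroid.

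For a semisimple eigenvalue, each eigenvalue $\lambda$ of $\Pi\mathcal M'(0)\Pi$ on the range of $\Pi$ yields an eigenvalue $1+\mu\lambda+o(\mu)$ of $\mathcal M(\mu)$ [13, Ch. II, Theorem 5.4]. In centroid coordinates, $\Pi\mathcal M'(0)\Pi=-(\mathrm{diag}\{H_s\}+\mathcal L)$. This proves the first claim.

Now let $H_s=H$ be the Jacobian of $F$, so that $\|I-\mu H\|\le1$ for small $\mu$. Let $\mathcal Mv=\Lambda v$ with $v\ne0$ and $|\Lambda|>1$. Let $\mathcal P$ select the played blocks.

We claim that $\mathcal Pv\ne0$. Otherwise $\mathcal P\mathcal Mv=0$, so all values transmitted in (3c) vanish. That step then only multiplies blocks by numbers in $[0,1]$. It follows that $\max_k\|(\mathcal Mv)_k\|\le\max_k\|v_k\|$, which contradicts $|\Lambda|>1$.

Put $\mathcal B=(I-\mu\mathcal D)\mathcal A$. The noise of the first iteration alone gives

$$\mathbb E\|\mathcal P\widetilde Z_i\|^2\ge\mu^2\sigma_0^2\|\mathcal P\mathcal M^{i-1}\mathcal B\|_F^2\ge\mu^2\sigma_0^2|\Lambda|^{2i}\frac{\|\mathcal Pv\|^2}{\|v\|^2}.$$

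The last inequality follows by applying the matrix to $(I-\mu\mathcal H)v$. ∎

### B. Main Proof

Take $X_t$ and $\Psi$ from Lemma 3. The matrices $Y_t=-X_tL_t^\top-\Psi$ have a skew-symmetric sum, so Lemma 4 provides $N_{ts}$. Let $M_t=T$ and $\xi_t=X_t^{-1/2}z^{(t)}$. With indices modulo $T$, define

$$J^{(t)}(z)=\varphi(\xi_t)-\varphi(\xi_{t+1})+\sum_{s\ne t}\xi_t^\top N_{ts}\xi_s.\tag{15}$$

Here $\varphi$, specified below, is strongly convex with Lipschitz gradient and satisfies $\nabla\varphi(\mathbf 1_r)=\Psi\mathbf 1_r$ for all $r$.

The game is pairwise zero-sum. The second term of (15) does not affect $F$, and the third contributes a skew-symmetric linear map. Hence $F$ is strongly monotone and Lipschitz.

Let $u_r^\circ$ be the point at which $\xi_t=\mathbf 1_r$ for all $t$. These $T$ points are distinct. Since $L_t^\top\mathbf 1_r=\gamma_{rt}(\mathbf 1_r-\mathbf 1_t)$,

$$F^{(t)}(u_r^\circ)=X_t^{-1/2}(\Psi+Y_t)\mathbf 1_r=-\gamma_{rt}X_t^{1/2}(\mathbf 1_r-\mathbf 1_t)=-(\mathcal Lu^\circ)_r^{(t)}.\tag{16}$$

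Thus $u^\circ$ is a rest point of (5).

**Part (a).** Taking $P$ to be a single edge in Lemma 3 shows that all $q_{rs}$ are positive. We may therefore take $\varphi$ from Lemma 5.

Let $z^\circ$ have blocks $(u_t^\circ)^{(t)}$. By (16), $F(u_r^\circ)^\top(u_r^\circ-z^\circ)\le0$ for every $r$. If $F(z^\circ)=0$, strong monotonicity would force all the $u_r^\circ$ to equal $z^\circ$. Hence $z^\circ\ne z^\star$.

Near each $u_r^\circ$, the map $F$ is affine with the same Jacobian $H$. The symmetric part of $H$ is $(m+\delta)\,\mathrm{diag}\{X_t^{-1}\}$. Choose $m$ so large that the symmetric part of $I\otimes H+\mathcal L$ is at least $2I$. Then, for small $\mu$,

$$\|I-\mu(I\otimes H+\mathcal L)\|\le1-\mu.$$

For a network state with centroids $u$ and deviations $e$, put $\alpha=\|u-u^\circ\|$ and $\beta=(\sum_sW_s(e))^{1/2}$. Fix $\rho>0$ so small that $\alpha,\beta<\rho$ places every agent of team $s$ in a ball around $u_s^\circ$ on which $F$ is affine.

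On this set, step (3a) sends $u_s$ to $u_s-\mu F(u_s)$ and changes $e$ by $O(\mu)$. By (8), (11), and (16), one full iteration gives

$$\alpha'\le(1-\mu)\alpha+C_1\mu(\beta+\mu),\qquad\beta'\le\sqrt{1-1/\kappa}\;\beta+C_1\mu,$$

with $C_1\ge1$ independent of $\mu$. For small $\mu$, the open set $\{\alpha<\rho,\ \beta<\rho/(2C_1)\}$ is therefore invariant. Within it, $\limsup\beta=O(\mu)$, and hence $\limsup\alpha=O(\mu)$. Since $\|z_c-z^\circ\|\le\alpha$, part (a) follows.

**Part (b).** Lemma 3 now shows that $\Psi$ is positive definite on $\mathbf 1^\perp$. For large $m$, the function

$$\varphi(\xi)=\tfrac12\xi^\top\Psi\xi+\tfrac m2(\mathbf 1^\top\xi-1)^2$$

is thus strongly convex, and it has the required gradients. Write $F(z)=H(z-z^\star)$. By (16), the nonzero vector $u^\circ-\mathbf 1\otimes z^\star$ lies in the kernel of $I\otimes H+\mathcal L$.

Let $\lambda>0$ be smaller than the monotonicity constant of $F$. For every $t$, replace each occurrence of $\varphi(\xi_t)$ in (15) by $\varphi(\xi_t)-\frac\lambda2\|z^{(t)}\|^2$. The new game is pairwise zero-sum and strongly monotone, with Jacobian $H-\lambda I$. The matrix $-(I\otimes(H-\lambda I)+\mathcal L)$ has the eigenvalue $\lambda>0$, so Lemma 6 applies. ∎

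## Appendix C: Proof of Theorems 3 and 4

If $P$ is symmetric and $P\mathbf 1=0$, then $u^\top PL_tu$ is unchanged when a constant is added to $u$. It therefore suffices to test (6) on vectors with $u_t=0$.

### A. Proof of Theorem 3

Any $P\succeq0$ with $P\mathbf 1=0$ is the Gram matrix of three vectors with $g_1+g_2+g_3=0$. For $u_t=0$,

$$u^\top PL_tu=\gamma_{rt}\|g_r\|^2u_r^2+(\gamma_{rt}+\gamma_{st})\,g_r^\top g_s\,u_ru_s+\gamma_{st}\|g_s\|^2u_s^2.$$

Since $\cos\theta_t=2\sqrt{\gamma_{rt}\gamma_{st}}/(\gamma_{rt}+\gamma_{st})$, condition (6) is equivalent to

$$|g_r^\top g_s|\le\|g_r\|\|g_s\|\cos\theta_t,\qquad t=1,2,3.\tag{17}$$

If the vectors span a plane, they are the sides of a triangle. Let $\alpha_t$ be its angle opposite $g_t$. Then $g_r^\top g_s=-\|g_r\|\|g_s\|\cos\alpha_t$, and (17) reads $\theta_t\le\alpha_t\le\pi-\theta_t$.

Suppose (7) holds. Each $\theta_t$ is less than $\pi/2$, so we can choose $\alpha_t\in[\theta_t,\pi/2)$ with sum $\pi$. These are the angles of an acute triangle. The Gram matrix of its sides has zero row sums and negative off-diagonal entries, so it is a connected certificate. Theorem 1(a) shows that $\Gamma$ is safe.

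Conversely, suppose a nonzero $P\succeq0$ with $P\mathbf 1=0$ satisfies (6). If the $g_t$ span a plane, then $\sum_t\theta_t\le\sum_t\alpha_t=\pi$. If they are collinear, at least two are nonzero, and (17) forces some $\theta_t=0$. Again (7) holds. Hence, when (7) fails, Theorem 2(b) applies. ∎

### B. Proof of Theorem 4

**Part (a).** Take $P=TI-\mathbf 1\mathbf 1^\top$ and $u_t=0$. Define vectors indexed by $s\ne t$ through $x_s=\gamma_{st}^{1/2}u_s$, $a_s=\gamma_{st}^{1/2}$, and $b_s=\gamma_{st}^{-1/2}$. Then

$$u^\top PL_tu=T\|x\|^2-(a^\top x)(b^\top x)\ge\Big(T-\frac{a^\top b+\|a\|\|b\|}2\Big)\|x\|^2.$$

Here $a^\top b=T-1$. Kantorovich's inequality states that $n$ positive numbers $\gamma_j$ with ratios at most $\varrho$ satisfy $(\sum\gamma_j)(\sum\gamma_j^{-1})\le n^2(1+\varrho)^2/(4\varrho)$. Thus

$$\|a\|\|b\|\le(T-1)\frac{1+\varrho_T}{2\sqrt{\varrho_T}}=T+1.$$

Hence $P$ is a connected certificate, and Theorem 1(a) applies.

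**Part (b).** First let $T=q$, and index the teams by the field $\mathbb F_q$. Let $\chi$ be its quadratic character, with $\chi(0)=0$. Paley's matrix $S=[\chi(s-t)]$ satisfies $SS^\top=qI-\mathbf 1\mathbf 1^\top$ [14].

Write $\varrho=((1+\beta)/(1-\beta))^2$ with $0<\beta<1$. The condition $\varrho>\varrho_q$ means that $\beta^2q>1$. The profile

$$\gamma_{st}=\frac{1+\beta S_{st}}{1-\beta S_{st}},\qquad s\ne t,$$

has spread $\varrho$. For $v_t=\mathbf 1-(I+\beta S)\mathbf 1_t$, an entrywise check gives $L_tv_t=\mathbf 1-(I-\beta S)\mathbf 1_t$. Every nonzero $P\succeq0$ with $P\mathbf 1=0$ therefore satisfies

$$\sum_tv_t^\top PL_tv_t=\mathrm{tr}\big[(I+\beta S)^\top P(I-\beta S)\big]=(1-\beta^2q)\,\mathrm{tr}P<0.$$

So $P$ violates (6), and Theorem 2(b) applies.

If $T>q$, add teams with decoupled costs $\frac12\|z^{(t)}\|^2$ and set every new off-diagonal entry of $\Gamma$ to $1$. The spread is unchanged. The first $q$ blocks held by the first $q$ teams evolve exactly as before, so they still diverge. ∎
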